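# An Extrapolated Conjugate Gradient Method and Its Complexity for Uniformly Continuous Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sui's convergence theorem states that the cluster points of a certain conjugate gradient method are stationary if the objective is bounded below and its gradient is uniformly continuous. We show that continuity of the gradient suffices, and that uniform continuity makes the gradients tend to zero with an explicit bound. We then ask how fast any first-order method can be under this hypothesis. Let $\omega$ be any concave modulus of continuity of the gradient, let $\Delta\ge1$ bound the initial gap, let $\delta$ and $\varepsilon=\omega(\delta)$ lie in $(0,1]$, and put $T=\Delta/(\varepsilon\delta)$ and $S=\int_\delta^{\Delta/\varepsilon}(\varepsilon/\omega(t))^2\,dt/t$. One extrapolated conjugate gradient method, which knows none of these quantities, reaches gradient norm $8\varepsilon$ within $CT\exp(-c\sqrt S)$ evaluations. In sufficiently high dimension, every randomized first-order method needs, in the worst case, at least of order $T\exp(-2\sqrt S)$ evaluations to get below $c\varepsilon$. The two bounds agree for every modulus, up to absolute constants in the tolerance, the prefactor and the exponent.

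**Keywords:** Conjugate gradient method; Global convergence; Modulus of continuity; Oracle complexity

## I. INTRODUCTION

Our subject is the unconstrained problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable, possibly nonconvex, and has gradient $g(x)$. A line search method for (1) moves by

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

In a conjugate gradient method, $d_k$ combines $-g_k=-g(x_k)$ with information from the preceding step. Building on the parameters of Wei, Yao and Liu [2] and Zhang [3], Sui [1] took $d_0=-g_0$ and

$$d_k=-\Big(1+\beta_k\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kg_{k-1},\qquad 
\beta_k=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|}{|g_k^Td_{k-1}|+\|g_k\|^2}, \tag{3}$$

with an Armijo line search. For $f$ bounded below, the main theorem of [1] states that cluster points are stationary if $g$ is uniformly continuous. A second theorem states that $g_k\to0$ if $g$ is Lipschitz. Neither gives a rate.

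Stationarity of cluster points is classical for gradient-related directions [4, Proposition 1.2.1], and more recent work concerns rates. For Lipschitz gradients, suitably restarted conjugate gradient methods reach $\|g\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations [5, 6]. Carmon et al. [7] proved this order optimal. For $\nu$-Hölder gradients, gradient methods need $O(\varepsilon^{-1-1/\nu})$ iterations [8, 9], even when $\nu$ is unknown [10]. Zhou, Liu and Suzuki [11] recently proved the matching lower bound, already in fixed dimension. All these rates have the form $\Delta/(\varepsilon\,\omega^{-1}(\varepsilon))$, where $\omega$ is a power function.

The hypothesis of [1] allows an arbitrary modulus $\omega$, and we know of no published matching bounds in that generality. Theorem 1 below strengthens both theorems of [1] for the unchanged algorithm. Theorems 2 and 3 are our main results. They show that the dimension-free complexity for an arbitrary modulus is the above expression times $\exp(-\Theta(\sqrt S))$, up to absolute constants in the tolerance and the prefactor. Moreover, a single method without problem parameters attains it for all moduli and all small tolerances at once.

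Several ingredients come from earlier work. Repeating a successful displacement is the pattern move of Hooke and Jeeves [12]. Our analysis of it uses the principle behind Jones's theorem [13], that a short path cannot bend much at many scales. The lower bound follows the zero-chain and random rotation scheme of [7], with a radial term as in [14]. Monotone chains built from smooth counting functions also appear in [15, 16].

## II. ALGORITHMS AND THEIR CONVERGENCE

We use the two assumptions of [1].

**H1:** $f\in C^1(R^n)$, and $f$ is bounded below on $L_0=\{x\mid f(x)\le f(x_0)\}$.

**H2:** $g$ is uniformly continuous on an open convex set $B\supseteq L_0$.

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Since $B$ is convex, H2 is equivalent to the existence of a modulus with

$$\|g(x)-g(y)\|\le\omega(\|x-y\|),\qquad x,y\in B. \tag{4}$$

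Indeed, the exact modulus of continuity is subadditive, so it has a concave majorant at most twice as large [17, Chapter 2].

Let $\Delta\ge f(x_0)-\inf f$. For $\delta>0$ put

$$\varepsilon=\omega(\delta),\qquad T=\frac{\Delta}{\varepsilon\delta},\qquad S=\int_\delta^{\Delta/\varepsilon}\frac{\varepsilon^2}{\omega(t)^2}\,\frac{dt}{t}. \tag{5}$$

If $T\ge1$, then $0\le S\le\ln T$. An *evaluation* computes $f$ and $g$ at one point. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Algorithm 1 (Sui [1]).** Fix $\gamma,\rho\in(0,1)$. While $g_k\ne0$, compute $d_k$ by (3) and put $s_k=-g_k^Td_k/\|d_k\|^2$. Apply (2) with the largest $\alpha_k\in\{s_k,s_k\rho,s_k\rho^2,\dots\}$ such that $f(x_k+\alpha_kd_k)\le f(x_k)+\gamma\alpha_kg_k^Td_k$.

**Lemma 1** Let $x\in L_0$, $\|v\|=1$ and $\sigma=-g(x)^Tv$. Suppose that $\|g(y)-g(x)\|\le a<\sigma$ for all $y\in L_0$ with $\|y-x\|\le r$. Then $f(x+tv)\le f(x)-t(\sigma-a)$ for $0\le t\le r$.

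**Proof:** On $[0,r]$, the function $\phi(t)=f(x+tv)$ satisfies $\phi'(t)\le a-\sigma<0$ wherever $\phi(t)\le\phi(0)$. Hence $\phi$ cannot return to the value $\phi(0)$, and the bound on $\phi'$ holds throughout. ∎

**Theorem 1** Let Algorithm 1 generate an infinite sequence $\{x_k\}$.

(a) Under H1 alone, every cluster point of $\{x_k\}$ is stationary.

(b) Under H1 and H2, $\lim\|g_k\|=0$. More precisely, for every $\delta>0$ and $\varepsilon=\omega(\delta)$,

$$\#\Big\{k:\|g_k\|>\frac{3\varepsilon}{1-\gamma}\Big\}\le\frac{\Delta}{\gamma\varepsilon\min\{\varepsilon,\rho\delta\}}. \tag{6}$$

**Proof:** We have $0\le\beta_k\le1$, and $d_k+g_k$ is $\beta_k$ times the component of $g_{k-1}$ orthogonal to $g_k$. Thus $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|^2\le\|g_k\|^2+\|g_{k-1}\|^2$.

Call $k$ *good* if $k=0$ or $\|g_k\|\ge\|g_{k-1}\|/2$. For good $k$, the first trial step has length $\sigma_k=\|g_k\|^2/\|d_k\|\ge\|g_k\|/3$. Suppose also that $\|g(y)-g_k\|\le(1-\gamma)\|g_k\|/3$ for all $y\in L_0$ within distance $r$ of $x_k$. By Lemma 1, every trial step of length at most $r$ is accepted, so

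$$f(x_k)-f(x_{k+1})\ge\gamma\sigma_k\min\{\sigma_k,\rho r\}. \tag{7}$$

(a) Since $\alpha_k\le s_k$,

$$\|x_{k+1}-x_k\|^2\le\alpha_k\|g_k\|^2\le\big(f(x_k)-f(x_{k+1})\big)/\gamma\to0.$$

Suppose $x_k\to\bar x$ along a subsequence and $g(\bar x)\ne0$. Then also $x_{k-1}\to\bar x$. Hence the late indices of the subsequence are good and satisfy (7) with a fixed $r>0$. This contradicts H1.

(b) Assign each $k$ counted in (6) to the last good index $l\le k$. Then $\|g_l\|\ge2^{k-l}\|g_k\|$. As $k-l+1\le2^{k-l}$, at most $(1-\gamma)\|g_l\|/(3\varepsilon)\le\sigma_l/\varepsilon$ indices are assigned to $l$. If any is assigned, then (7) holds at $l$ with $r=\delta$, and $f$ decreases by at least $\gamma\sigma_l\min\{\varepsilon,\rho\delta\}$. Summing over $l$ gives (6). Letting $\delta\to0$ gives $g_k\to0$. ∎

For a fixed modulus and $\delta\le1$, the bound (6) is $O(T)$, because $\varepsilon\ge\omega(1)\delta$. To get below $T$, we extrapolate at all length scales.

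The new method maintains a target slope $\eta$, a basic length $h$, a depth $J$ and estimates $K_1,K_2,\ldots\ge1$. From their current values define

$$\Sigma=\sum_{j=1}^JK_j^{-2},\quad a_j=\frac1{300K_j^2\sqrt\Sigma},\quad \mu_j=\prod_{i=1}^j(1+a_i),\quad w_j=\sum_{i=1}^j(200a_iK_i)^2,$$

$$R_j=2^jh,\qquad q_j(v,u)=\|v\|^2+(1+u)^2-w_j.$$

Then

$$a_j\le\tfrac1{300},\qquad w_j\le\tfrac49,\qquad \mu_J\ge\exp(\sqrt\Sigma/600). \tag{8}$$

The following recursive procedure normally returns a pair $(v,u)$. The vector $R_jv$ is a displacement, and the number $u$ records its cost. The procedure may instead *stall* or *report a level*, and either event aborts all pending calls.

**Procedure $\mathcal P_j(x)$**

**P1 (direct step):** If $g(x)=0$, stop the whole algorithm. Compute $d$ by (3), using $g(x)$ for $g_k$, and the gradient and direction of the latest successful direct step for $g_{k-1}$ and $d_{k-1}$. If there was no such step, or if $\|d\|>2\|g(x)\|$, take $d=-g(x)$. Put $v=d/\|d\|$. If $f(x)-f(x+R_jv)\ge\eta R_j$, the step is successful; return $(v,2^{-j}\mu_j)$. Otherwise, if $j=0$, stall at $x$.

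**P2 (extrapolation):** Let $(v_1,u_1)=\mathcal P_{j-1}(x)$ and $(v,u)=(v_1,(1+a_j)u_1/2)$. If $f(x)-f(x+R_jv)\ge\eta R_jq_j(v,u)/5$, return $(v,u)$.

**P3 (continuation):** Let $(v_2,u_2)=\mathcal P_{j-1}(x+R_{j-1}v_1)$ and $(v,u)=\big((v_1+v_2)/2,\ (1+a_j)(u_1+u_2)/2\big)$. If $2q_j(v,u)\le q_{j-1}(v_1,u_1)+q_{j-1}(v_2,u_2)$, return $(v,u)$. Otherwise report level $j$.

**Algorithm 2: Extrapolated Conjugate Gradient Method**

**Step 0:** Set $x=x_0$, $\eta=h=1$ and $k=0$.

**Step 1:** Begin a *phase*: set $i=1$ and $K_j=1$ for all $j$.

**Step 2:** Set $J=1+\lfloor\log_2i\rfloor$ and call $\mathcal P_J(x)$. If it returns $(v,u)$, set $x:=x+R_Jv$ and $i:=i+1$, and repeat Step 2. If it reports level $j$, double $K_j$ and repeat Step 2. If it stalls at $y$, set $x:=y$.

**Step 3:** If $\|g(x)\|\le4\eta$, set $x_{k+1}=x$ and $k:=k+1$, and halve $\eta$. Otherwise halve $h$. Go to Step 1.

**Remark 1.** Algorithm 2 uses no knowledge of $\omega$, $\Delta$ or the final tolerance. The analysis needs only the inequality $-g(x)^Tv\ge\|g(x)\|/2$ in P1. The gain therefore comes from the extrapolation, and other safeguarded conjugate gradient directions may replace (3).

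**Lemma 2** Let $x\in L_0$, and suppose that $\mathcal P_j(x)$ returns $(v,u)$. Then $\|v\|\le1$, $0<u\le3/2$, $1/2\le q_j(v,u)\le5$, and

$$f(x)-f(x+R_jv)\ge\eta R_jq_j(v,u)/5\ge\eta R_j/10. \tag{9}$$

The call uses at most $15\cdot2^j\mu_j^{-1/2}$ evaluations.

**Proof:** Let $N$ be the number of successful direct steps within the call. We prove by induction on $j$ that $\|v\|\le1$, $u=2^{-j}\mu_jN>0$, $q_j\le5$, and that the first inequality in (9) holds.

In P1 this follows from $u\le1$. In P2 we have $u\le3u_1/4$, so

$$q_j(v,u)\le q_{j-1}(v_1,u_1)-u_1/2, \tag{10}$$

and the decrease is tested. In P3 we add the two decreases and use the test on $q_j$. The remaining bounds on $u$ and $q_j$ follow from $w_j\le4/9$.

Each subcall contains a successful direct step. Hence there are at most $\min\{N,2^{j-l}\}\le\sqrt{N2^{j-l}}$ calls at level $l$. Each makes at most three evaluations of its own. The total is at most $12\sqrt{N2^j}$, and $N\le\frac32\,2^j/\mu_j$. ∎

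In particular, every call made by Algorithm 2 starts in $L_0$.

**Lemma 3** Let $x\in L_0$, and suppose that $\|g(y)\|\le5K_j\eta$ for all $y\in L_0$ with $\|y-x\|\le R_j$. If $\mathcal P_j(x)$ reaches its test in P3, then the test is passed.

**Proof:** Write $q'=q_{j-1}(v_1,u_1)$ and $q''=q_{j-1}(v_2,u_2)$. Let $\hat q\ge1/2$ be the value of $q_j$ rejected in P2, and let $D=\|(v_1,u_1)-(v_2,u_2)\|$. The vectors $(v_i,1+u_i)$ have norm less than $5/2$, so $|q'-q''|\le5D$.

Put $y=x+R_j(v_1+v_2)/2$, $\hat y=x+R_jv_1$ and $\ell=f(x)-\eta R_j\hat q/5$. Then

$$f(y)\le f(x)-\eta R_j(q'+q'')/10,\qquad f(\hat y)>\ell,\qquad \|y-\hat y\|\le R_jD/2.$$

If $f(y)<\ell$, follow the segment from $y$ towards $\hat y$ until $f$ first equals $\ell$. This piece lies in $L_0$ and within distance $R_j$ of $x$. So in all cases $\ell-f(y)\le5K_j\eta R_jD/2$, which gives $q'+q''-2\hat q\le25K_jD$. By (10),

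$$u_1\le2(q'-\hat q)\le30K_jD,\qquad \bar u:=(u_1+u_2)/2\le31K_jD.$$

For the pair $(v,u)$ of P3, the parallelogram law and $\bar u\le3/2$ now give

$$q_j(v,u)-\frac{q'+q''}2=-\frac{D^2}4+a_j\bar u\big(2+(2+a_j)\bar u\big)-(200a_jK_j)^2\le-\frac{D^2}4+200a_jK_jD-(200a_jK_j)^2.$$

The last expression equals $-(D/2-200a_jK_j)^2\le0$. ∎

**Theorem 2** (a) Under H1 alone, Algorithm 2 either stops at a stationary point or generates an infinite sequence with $\|g(x_k)\|\le2^{3-k}$ for $k\ge1$.

(b) Let H1 and H2 hold, and let $\omega$ be any modulus satisfying (4). Let $\Delta\ge\max\{1,f(x_0)-\inf f\}$, $0<\delta\le1$ and $\varepsilon=\omega(\delta)\le1$. Then Algorithm 2 produces a point with $\|g\|\le8\varepsilon$ within

$$C\,T\exp(-c\sqrt S)$$

evaluations, where $T$ and $S$ are given by (5).

**Proof:** Fix a phase and put $T'=\Delta/(\eta h)$. By (9), the calls in Step 2 that return satisfy

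$$\sum2^J\le10T'. \tag{11}$$

(a) Between two such returns, $x$ and $J$ are fixed. All subcalls work in the closed ball of radius $R_J$ about $x$, where $g$ is bounded. By Lemma 3 only finitely many reports occur in between. So every phase is finite.

Suppose that the algorithm runs forever and $\eta$ is eventually constant. Then $h\to0$. Every change of $x$ is made up of displacements returned by calls, and by (9) each has length at most $10/\eta$ times the decrease it produces. Hence the points $x$ converge. At late stalling points, $\|g\|>4\eta$, while $g$ varies by at most $\eta$ within distance $h$. By Lemma 1 the direct step succeeds there, a contradiction. Thus $\eta$ is halved infinitely often, which proves (a).

(b) Consider the phases up to the first that produces an iterate with $\|g\|\le8\varepsilon$ or stops the algorithm. In all of them $\eta\ge\varepsilon$. By Lemma 1, $h$ is halved only if $\omega(h)>\eta$, so also $h\ge\delta/2$. For one such phase put

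$$r=\frac{2\eta h}{\varepsilon\delta}\ge1,\qquad \omega_*(t)=\max\Big\{1,\frac{\omega(ht)}\eta\Big\},\qquad S'=\int_1^{T'}\frac{dt}{t\,\omega_*(t)^2}.$$

Then $T'=2T/r\ge1$ and $S'\le\ln T'$. Concavity gives $\omega_*(1)\le r$ and $\omega_*(2t)\le2\omega_*(t)$.

If the direct step of $\mathcal P_j(x)$ fails, Lemma 1 gives $\|g(x)\|\le2\eta+2\omega(R_j)\le4\eta\,\omega_*(2^j)$. By (4) and Lemma 3, level $j$ is reported only when $K_j<\omega_*(2^j)$. Therefore, throughout the phase,

$$K_j\le2\omega_*(2^j)\le2^{j+1}r. \tag{12}$$

Since $i<2^J\le2i$, (11) gives $2^J\le12\sqrt{T'}$. By (12), at most $C(1+\ln T')^2(1+\ln r)$ calls in Step 2 are aborted. Any call costs at most $6\cdot2^J$ evaluations. So the aborted calls, together with the returning calls that have $2^J<T'^{1/4}$, cost at most

$$C(1+\ln r)(1+\ln T')^2\sqrt{T'}\le C(1+\ln r)\,T'\exp(-\sqrt{S'}).$$

For the other returning calls, (12) and the monotonicity of $\omega_*$ give

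$$\Sigma\ge\frac1{16}\int_1^{2^J}\frac{dt}{t\,\omega_*(t)^2}\ge\frac{S'}{64}.$$

By Lemma 2, (8) and (11), these calls cost at most $CT'\exp(-c\sqrt{S'})$ in total.

On $[\max\{h,\delta\},\Delta/\eta]$ we have $\varepsilon/\omega(t)\le1/\omega_*(t/h)$. The rest of $[\delta,\Delta/\varepsilon]$ has measure at most $\ln r$ with respect to $dt/t$. Hence $S\le S'+\ln r$, and the phase costs at most

$$CT\exp(-c\sqrt S)\,r^{-1}(1+\ln r)\exp(c\sqrt{\ln r})\le Cr^{-1/2}\,T\exp(-c\sqrt S).$$

The number $r\ge1$ is halved from one phase to the next, so summing over the phases proves (b). ∎

## III. A LOWER BOUND FOR EVERY MODULUS

A *randomized first-order method* chooses each point as a measurable function of a random seed and of the earlier values of $f$ and $g$. It may know $\omega$, $\Delta$ and $\delta$. Its output is counted as one of its points.

We construct a function that is hard for all such methods. The scaling $f(x)=\varepsilon\delta\tilde f(x/\delta)$ preserves $T$ and $S$, so we may assume $\varepsilon=\delta=1$ and $\Delta=T\ge1$. Then $\omega(t)\ge\min\{t,1\}$. Put

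$$p=\lceil\exp(2\sqrt S)\rceil,\qquad M=\lfloor T/p\rfloor,\qquad m=pM,$$

and assume $M\ge1$. We divide the coordinates of $z\in R^m$ into $M$ consecutive blocks of length $p$.

Let $b\ge4$ be the absolute constant fixed in the proof of Lemma 5; the constants $C,c$ may depend on it. In this section, $J\ge1$ is the least integer with $b^{2J}\ge m$. Define $\kappa_0=1$ and $\kappa_j=\min\{2\kappa_{j-1},\omega(b^{2j})\}$. Then $\kappa_{j-1}\le\kappa_j\le2\kappa_{j-1}$ and $\kappa_j^{-2}\le\frac14\kappa_{j-1}^{-2}+\omega(b^{2j})^{-2}$. Comparing the terms $1\le j<J$ with the integral $S$ gives

$$\sum_{j=0}^J\kappa_j^{-2}\le\frac43\sum_{j=0}^J\omega(b^{2j})^{-2}\le\frac43(2+S). \tag{13}$$

Let $\theta(s)$ be $0$ for $s\le0$, $\sin^2(\pi s/2)$ for $0\le s\le1$, and $1$ for $s\ge1$. With the convention $z_k=1$ for $k\le0$, put

$$y_k=\frac{z_k+4\theta(z_{k-p})\big(1-\theta(z_k/20)\big)}{10},\qquad N_j(z)=\sum_{k=1}^m\theta(y_k/b^j),\qquad \nu_j=N_{j-1}-N_j\ge0.$$

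Thus $N_j$ is a smooth count of the coordinates that have reached size $b^j$. Let $\Gamma_j\ge0$ be its gradient with respect to $y$. Then $\nabla N_j=Y^T\Gamma_j$, where $Y=\partial y/\partial z$. The diagonal entries of $Y$ lie in $[1/20,1/10]$, and its only other nonzero entries are $Y_{k,k-p}\in[0,\pi/5]$. Hence

$$Y^Tw\ge0\quad\text{and}\quad\|w\|/20\le\|Y^Tw\|\le\|w\|\qquad\text{for all }w\ge0. \tag{14}$$

**Lemma 4** (i) $\nabla N_j$ is $Cb^{-2j}$-Lipschitz, and $\sqrt{\nu_j}$ is $Cb^{-j}$-Lipschitz.

(ii) $\nu_j\le Cb^{2j}\|\nabla N_j\|^2$ for $j\ge1$.

(iii) $\Gamma_i^T\Gamma_j\le50b^{-2j}\nu_{i+1}$ for $0\le i\le j$.

**Proof:** (i) Each summand of $N_j$ is $C^1$ and piecewise $C^2$, with Hessian

$$b^{-2j}\theta''(y_k/b^j)\nabla y_k\nabla y_k^T+b^{-j}\theta'(y_k/b^j)\nabla^2y_k.$$

The second term vanishes unless $z_k\le20$, and then $\theta'(y_k/b^j)\le Cb^{-j}$. Each summand involves at most two variables, and each variable occurs in at most two summands. This proves the first claim. The second follows because a nonnegative function $\nu$ with $L$-Lipschitz gradient satisfies $\|\nabla\nu\|^2\le2L\nu$.

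(ii) By (14) it suffices to show $\theta(bs)-\theta(s)\le b^2\theta'(s)^2$. On $[0,1/2]$, use $\theta(bs)\le(\pi bs/2)^2$ and $\theta'(s)\ge\pi s$. On $[1/2,1]$, use $1-\theta\le\theta'^2$. Elsewhere both sides vanish.

(iii) For $0<s<1$ we have $\theta'(s)\le5s$ and $s^2\le2(\theta(s)-\theta(s/b))$. Therefore

$$\Gamma_i^T\Gamma_j\le25b^{-2j}\sum_{0<y_k<b^i}(y_k/b^i)^2\le50b^{-2j}\nu_{i+1}.\qquad∎$$

We now mix the counts with weights that depend on the point. For $\xi\in[0,1]^J$, with $\xi_0=1$, define for $0\le j\le J$

$$P_j=\prod_{i>j}(1-\xi_i),\quad Q_j=\prod_{i>j}(1+\xi_i),\quad\tau_j=P_jQ_j,\quad\lambda_j=\xi_j\tau_j,\quad\Lambda_j=(b^j\kappa_jQ_j)^2.$$

Put

$$\mathcal L(\xi,z)=\sum_{j=0}^JP_j\xi_jN_j(z)+\sum_{j=1}^JP_j\Lambda_j(\xi_j+\xi_j^2),\qquad\Phi(z)=\min_{\xi\in[0,1]^J}\mathcal L(\xi,z).$$

The choice $\xi=0$ shows that $0\le\Phi\le m$. With $r_j=(\kappa_{j-1}/(b\kappa_j))^2\le b^{-2}$ we have $\Lambda_{j-1}=r_j(1+\xi_j)^2\Lambda_j$. Also $\xi_j^2\tau_j=\tau_j-\tau_{j-1}$, where $\tau_{-1}=0$. Consequently

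$$\Lambda_{j-1}\le\Lambda_j\le4b^2\Lambda_{j-1},\qquad\sum_{j=0}^J\lambda_j^2\le1. \tag{15}$$

**Lemma 5** There is a choice of minimizers $\xi(z)$ with the following properties, for $1\le j\le J$.

(i) If $\xi_j>0$, then $\nu_j\ge\Lambda_j/2$. If $\xi_j<1$, then $\nu_j\le4\Lambda_j$.

(ii) If $\|z-z'\|=t$ and $t_*=\min\{t,\sqrt t\}$, then $|\xi_j(z)-\xi_j(z')|\le Ct_*b^{-j}$.

(iii) $\Phi\in C^1$ and $\nabla\Phi=\sum_{i=0}^JG_i$, where $G_i=P_i\xi_i\nabla N_i\ge0$.

**Proof:** Summation by parts gives $\mathcal L=N_J+\Lambda_JD_J$, where $D_0=0$ and

$$D_j=\xi_j+\xi_j^2+(1-\xi_j)\big(\nu_j/\Lambda_j+r_j(1+\xi_j)^2D_{j-1}\big). \tag{16}$$

For fixed $\xi_1,\dots,\xi_j$, the quantity $\Lambda_jD_j$ is an affine function of $\Lambda_j$. Its slope $H_j$ satisfies $H_0=0$ and

$$H_j=\xi_j+\xi_j^2+(1-\xi_j)r_j(1+\xi_j)^2H_{j-1}. \tag{17}$$

Start from any minimizer. For $j=J-1,\dots,1$ in turn, replace $(\xi_1,\dots,\xi_j)$ by a minimizer of $D_j$, keeping the other components fixed. By (16) this increases no $D_i$ with $i>j$. So the resulting $\xi(z)$ minimizes every $D_j$ over its first $j$ components. Comparison with $\xi_j=1$ gives $0\le H_j\le D_j\le2$.

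The partial derivative of $D_j$ in $\xi_j$ is $1+2\xi_j-\nu_j/\Lambda_j-E_j$, where

$$E_j=r_j\big[(1+\xi_j)^2D_{j-1}-2(1-\xi_j^2)H_{j-1}\big],\qquad|E_j|\le8b^{-2}\le\tfrac12.$$

Writing $\Pi$ for the projection onto $[0,1]$, the optimality condition is

$$\xi_j=\Pi\big((\nu_j/\Lambda_j-1+E_j)/2\big). \tag{18}$$

This proves (i). It also shows that (16) and (18) remain true with $\nu_j/\Lambda_j$ replaced by $X_j=\min\{\nu_j/\Lambda_j,4\}$.

Mark the quantities at $z'$ by primes, and put $\zeta_j=|\xi_j-\xi_j'|+|D_j-D_j'|+|H_j-H_j'|$, so that $\zeta_0=0$. All variables in (16)–(18) now lie in bounded ranges that do not depend on $b$. Subtracting first the equations (18), and then the equations (16) and (17), we obtain

$$\zeta_j\le A\big(|X_j-X_j'|+b^{-2}(\zeta_j+\zeta_{j-1})\big)$$

with a number $A$ independent of $b$. Next, $\Lambda_j\ge b^{2j}$ and $|\ln(\Lambda_j/\Lambda_j')|\le2\sum_{i>j}\zeta_i$. With Lemma 4(i), this gives

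$$|X_j-X_j'|\le C\min\{1,tb^{-2j}\}+8\sum_{i>j}\zeta_i.$$

Since $b^j\min\{1,tb^{-2j}\}\le t_*$, the number $Z=\max_jb^j\zeta_j$ satisfies

$$Z\le Ct_*+A\Big(\frac8{b-1}+\frac2b\Big)Z.$$

Fix $b$ so large that the last coefficient is at most $1/2$. Then (ii) follows.

Finally,

$$\mathcal L(\xi',z')-\mathcal L(\xi',z)\le\Phi(z')-\Phi(z)\le\mathcal L(\xi,z')-\mathcal L(\xi,z).$$

As $\xi(\cdot)$ is continuous, (iii) follows. ∎

Define

$$\psi(z)=\Big(1+\sum_{k=1}^m\min\{z_k+2,0\}^2\Big)^{1/2}-1,\qquad F=\psi-\Phi.$$

The gradient of $\psi$ is nonpositive, has norm at most $1$, and is $1$-Lipschitz.

**Lemma 6** $\|\nabla F\|\le C\omega(b^{2J})$ and $\|\nabla F(z)-\nabla F(z')\|\le C\omega(\|z-z'\|)$.

**Proof:** It suffices to treat $\Phi$. If $\tau_j=0$, then $G_j=0$. If $\tau_j>0$, then $\nu_{j+1}\le C\Lambda_j$. For $j<J$ this follows from Lemma 5(i) and (15), and for $j=J$ from $\nu_{J+1}\le m\le\Lambda_J$.

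Hence, by Lemma 4(iii), $\Gamma_i^T\Gamma_j\le Cb^{-2j}\sqrt{\Lambda_i\Lambda_j}$ whenever $i\le j$ and $\tau_i>0$. Since $P_j\xi_j\sqrt{\Lambda_j}=b^j\kappa_j\lambda_j$, (14) and (15) give, for every $l\le J$,

$$\Big\|\sum_{j\le l}G_j\Big\|^2\le C\sum_{i\le j\le l}b^{i-j}\kappa_i\lambda_i\,\kappa_j\lambda_j\le C\kappa_l^2. \tag{19}$$

The case $l=J$ is the first claim.

Let $t=\|z-z'\|$, and let $l\ge0$ be the least integer with $b^{2l}\ge t$. Consider $l\le j\le J$. If $\tau_j=\tau_j'=0$, then $G_j=G_j'=0$. Otherwise we may assume by symmetry that $\tau_j>0$, so that $\|\nabla N_j(z)\|\le C\kappa_jQ_j$. Write

$$G_j-G_j'=\Big(\lambda_j-\lambda_j'\frac{Q_j}{Q_j'}\Big)\frac{\nabla N_j(z)}{Q_j}+P_j'\xi_j'\big(\nabla N_j(z)-\nabla N_j(z')\big).$$

By Lemma 5(ii), both $|\lambda_j-\lambda_j'|$ and $|\ln(Q_j/Q_j')|$ are at most $Ct_*b^{-j}\le C$. Also $tb^{-2j}\le t_*b^{-j}$. Thus $\|G_j-G_j'\|\le C\kappa_jt_*b^{-j}$, and these terms sum to at most $C\kappa_lt_*b^{-l}$.

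If $t\le1$, then $l=0$, and the total is at most $Ct\le C\omega(t)$. If $t>1$, we bound the terms with $j<l$ by (19) at both points. The total is then at most $C\kappa_{l-1}\le C\omega(b^{2l-2})\le C\omega(t)$. ∎

**Lemma 7** There is an absolute constant $c_0\in(0,1]$ such that $\|\nabla F(z)\|\ge c_0$ whenever $z_k<1$ throughout the last block.

**Proof:** The vectors $-\nabla\psi$ and $G_j$ are nonnegative, so $\|\nabla F\|^2\ge\|\nabla\psi\|^2+\sum_j\|G_j\|^2$. If some $z_k\le-3$, then $\|\nabla\psi\|^2\ge1/2$. So assume that $z_k>-3$ for all $k$.

In each residue class modulo $p$, take the first $k\ge1$ with $z_k<1$. For this $k$ we have $z_{k-p}\ge1$, so $0.1\le y_k\le0.5$. Hence $\|\nabla N_0\|^2\ge cp$. Together with Lemmas 4(ii) and 5(i), this gives

$$\|\nabla F\|^2\ge c\,pP_0^2+c\sum_{j=1}^J\kappa_j^2\lambda_j^2.$$

If the last sum is at least $1/4$, we are done. Otherwise

$$1-\tau_0^2=\sum_{j=1}^J(\tau_j^2-\tau_{j-1}^2)\le2\sum_{j=1}^J\lambda_j^2\le\tfrac12.$$

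Then every $\tau_j^2\ge1/2$, so $\sum_{j\ge1}\kappa_j^2\xi_j^2\le1/2$. By (13) and the Cauchy–Schwarz inequality, $\sum_{j\ge1}\xi_j\le\sqrt{2+S}$. Therefore

$$P_0^2=\tau_0^2/Q_0^2\ge\tfrac12\exp(-2\sqrt{2+S})\ge c/p.\qquad∎$$

**Theorem 3** Let $\omega$ be any modulus, let $\Delta,\delta>0$, and let $\varepsilon,T,S$ be given by (5), with $T\ge1$. For every sufficiently large $n$ and every randomized first-order method on $R^n$, there is $f\in C^1(R^n)$ with the following properties. It satisfies (4) with $B=R^n$, and $f(0)-\inf f\le\Delta$. With probability at least $1/2$, the first

$$\Big\lfloor\tfrac12\,T\exp(-2\sqrt S)\Big\rfloor$$

points of the method all satisfy $\|g\|\ge c\varepsilon$.

**Proof:** The displayed number is at most $M$, so we may assume $M\ge1$ and use the construction above. Let $\mathbf 1=(1,\dots,1)^T$.

Each $\partial_k\Phi$ is nonnegative and bounded, and vanishes for $z_k\ge10b^J$. Also $(z+\mathbf1)^T\nabla\psi(z)\ge0$. Hence there is a finite $W$ with $(z+\mathbf1)^T\nabla F(z)\ge-W$ for all $z$. Choose $R\ge\max\{b^{2J},4W/c_0\}$.

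For an $n\times m$ matrix $U$ with orthonormal columns $U_k$, put

$$F_U(x)=F(U^Tx-\mathbf1),\qquad\chi(x)=1-\theta(\|x\|/R-2),$$

$$f_U(x)=\chi(x)F_U(x)+8\int_0^{\|x\|}\theta(s/R-1)\,ds.$$

Then $f_U(0)\le0$ and $f_U\ge-m\ge-T$.

*Smoothness.* On $\|x\|\le3R$ we have $|F_U|\le m+\|x\|\le4R$. Moreover $\|\nabla F_U\|\le C\omega(R)\le CR$. So $F_U\nabla\chi$ has norm at most $2\pi$ and is $C$-Lipschitz. The gradient of the integral is also bounded and $C$-Lipschitz. Over a distance $t$, the term $\chi\nabla F_U$ changes by at most

$$C\omega(t)+C\omega(R)\min\{1,t/R\}\le C\omega(t),$$

by Lemma 6 and concavity. Thus $\nabla f_U$ has modulus $C_1\omega$ for an absolute constant $C_1\ge1$.

*Large gradients.* For $1\le l\le M$, call $x$ *$l$-blind* if $\|x\|\ge3R$, or if $|U_k^Tx|<1$ for all $k$ in blocks $l,\dots,M$. We claim that $\|\nabla f_U(x)\|\ge c_0/4$ at such points.

For $\|x\|\ge R$, the radial derivative of $F_U$ is at least $-c_0/4$. So for $\|x\|\ge2R$, that of $f_U$ is at least $8-2\pi-1/4>1$. For $\|x\|<2R$, put $\sigma=8\theta(\|x\|/R-1)$. If $\sigma\le c_0/2$, the claim follows from Lemma 7. If $\sigma>c_0/2$, then $\|x\|>R$, and the radial derivative of $f_U$ is at least $c_0/4$.

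*Information.* Let $f_{U,l}$ be obtained from $f_U$ by replacing the columns in blocks $l+1,\dots,M$ by zero. If $z_k\in(-2,0)$ in blocks $l,\dots,M$, then $y_k<0$ in the blocks after $l$, and those blocks contribute nothing to any $N_j$ or to $\psi$. Hence $f_U$ and $f_{U,l}$ have the same value and gradient at every $l$-blind point.

Draw $U$ uniformly at random. Run the method, answering its $l$-th query with $f_{U,l}/C_1$. Its $l$-th point then depends only on the seed and on the blocks before $l$. Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-m$. By Chebyshev's inequality, the $l$-th point fails to be $l$-blind with probability at most $9mR^2/(n-m)$.

Let $n\ge m+18MmR^2$. Then, with probability at least $1/2$, the $l$-th point is $l$-blind for every $l\le M$. On this event the run coincides with the run on $f=f_U/C_1$, and all $M$ gradients have norm at least $c_0/(4C_1)$. By averaging, the same probability bound holds for some fixed $U$. ∎

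**Remark 2.** Since $S\le\ln T$, Theorem 3 also applies to Sui's method. For each fixed modulus, its iteration bound (6) is within a factor $T^{o(1)}$ of the lower bound as $\delta\to0$, up to a constant factor in the tolerance.

## IV. EXAMPLES

Our constants are not optimized, and we make no claim about numerical performance. The following examples illustrate the bounds, with $\Delta\ge1$ fixed.

**Example 1.** For $\omega(t)=Lt^\nu$ we have $S\le1/(2\nu)$. Theorems 2 and 3 recover the known dimension-free order $\varepsilon^{-1-1/\nu}$ of [7–11].

**Example 2.** Let $a>0$ and $\omega(t)=(\ln(1/t))^{-a}$ for small $t$. This modulus satisfies no Hölder condition. Here $\ln T\sim\varepsilon^{-1/a}$ and $S\le\ln T$. So the dimension-free complexity of reaching $\|g\|\le\varepsilon$ is $\exp(\Theta(\varepsilon^{-1/a}))$, with constants depending on $a$.

**Example 3.** The factor $\exp(-c\sqrt S)$ cannot in general be absorbed into the tolerance. Let $B_i=(i!)^{-2}$, $\ell_1=1$ and $\ell_i=e^{i^3}(\ell_1+\dots+\ell_{i-1})$, and put

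$$\omega(t)=\sum_{i\ge1}\min\{\ell_it,B_i\}.$$

For $i\ge2$, take $\delta_i=B_i/(i\ell_i)$ and $\varepsilon_i=\omega(\delta_i)$. Then $B_i/i\le\varepsilon_i\le3B_i/i$. Also $\omega\le3B_i$ on $[0,e^{i^3}\delta_i]\subset[0,1]$, so $S\ge i/9$.

For fixed $\lambda\ge1$ and $i>3\lambda$, we have $\omega(3\lambda\delta_i)>\lambda\varepsilon_i$. Replacing $\varepsilon_i$ by $\lambda\varepsilon_i$ therefore lowers $T$ by a factor of at most $3\lambda^2$. By Theorem 2, Algorithm 2 reaches gradient norm $8\varepsilon_i$ in $o(T)$ evaluations as $i\to\infty$, even when $T$ is computed at any fixed multiple of that tolerance.
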